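# The Sphere of Convergence of Newton's Method on Equivalent Systems from Linear and Conic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equations of the central path can be written in many equivalent ways, and the sphere of convergence of Newton's method depends on the choice. We study how large this sphere can be made as the barrier parameter $\mu$ tends to zero. The setting is a conic program with strictly feasible primal and dual and a logarithmically homogeneous self-concordant barrier.

For a system built from the proximal map of the barrier, the radius is always at least $\sqrt\mu/6$. It is bounded away from zero on every such problem over a polyhedral cone, degenerate or not. For barriers definable in an o-minimal structure, the same holds for almost all right-hand sides and costs.

We then give upper bounds that hold for all differentiable reformulations of the centrality equation, under the requirement that the iterates remain bounded uniformly in $\mu$. Every nonpolyhedral cone, joined with two nonnegative variables, carries a problem on which the radius must tend to zero. If the boundary of the cone has a curved $C^2$ piece, the order $\sqrt\mu$ cannot be improved.

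**Key words.** Newton's method; equivalent systems; sphere of convergence; degeneracy; conic programming

## 1 Introduction

A nonlinear change in the form of a system of equations may leave its solution in place and still change the set of points from which Newton's method finds it. Villalobos, Tapia, and Zhang [15] measured this effect for two systems that define the central path of a nondegenerate linear program. For the optimality conditions of the barrier subproblem, the sphere of convergence has a radius of exact order $\mu$. For the perturbed optimality conditions, the radius is bounded away from zero. They later treated nondegenerate nonlinear programs [16]. On degenerate linear programs, however, their experiments showed both radii tending to zero.

This raises the question of whether the collapse belongs to the problem or to the two formulations. The same question arises for general cones, where the perturbed complementarity equation has no evident counterpart. In this paper, we consider all reformulations of the centrality equation together. We call a radius *stable* if the iterates started within it converge and remain in a bounded set that does not depend on $\mu$. For strictly feasible conic programs with a logarithmically homogeneous self-concordant barrier, we prove the following.

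1. One system, which we call the proximal system, has the stable radius $\sqrt\mu/6$. The constant does not depend on the data, the dimension, the cone, or the barrier.
2. It has a stable radius independent of $\mu$ on every problem over a polyhedral cone. For definable barriers, this also holds for every constraint matrix and almost all right-hand sides and costs.
3. If the cone $K$ is not polyhedral, there is a problem over $K\times R^2_+$ on which no equivalent system has a stable radius independent of $\mu$.
4. If the boundary of $K$ has a curved $C^2$ piece, there is a problem over $K\times R_+$ on which every stable radius of every equivalent system is $O(\sqrt\mu)$.

The proximal system is not new. For linear programming it is the smoothing equation of Chen and Harker [1], Kanzow [10], and Smale [14]. For general cones it is due to Chua and Li [3]. Our contribution is the estimates of its sphere of convergence and the upper bounds for all other systems.

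Section 2 describes the formulations. Section 3 contains the lower and upper bounds. Section 4 applies the lower bounds to path-following, and section 5 concludes.

## 2 Equivalent Formulations

Let $K\subset R^n$ be a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. We consider the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\in K, \tag{1}$$

with optimality conditions

$$A^Ty+z=c,\quad Ax=b,\quad x^Tz=0\qquad (x\in K,\ z\in K^*). \tag{2}$$

Let $f$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $K$. The optimality conditions of the barrier subproblem are

$$A^Ty-\mu\nabla f(x)=c,\quad Ax=b. \tag{3}$$

In linear programming, $K=R^n_+$, $f(x)=-\sum_i\log x_i$, and $\nu=n$. With $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$, and $e=(1,\dots,1)^T$, the perturbed optimality conditions are

$$A^Ty+z=c,\quad Ax=b,\quad XZe=\mu e. \tag{4}$$

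Both systems describe the point at which the linear constraints meet the $n$-dimensional manifold

$$M_\mu=\{(x,z): x\in\operatorname{int}K,\ z=-\mu\nabla f(x)\}.$$

By an *equivalent system* we mean any system

$$A^Ty+z=c,\quad Ax=b,\quad \Phi(x,z;\mu)=0, \tag{5}$$

where $\Phi(\cdot\,;\mu)$ has values in $R^n$, is differentiable near $M_\mu$, and vanishes on $M_\mu$. No other condition is imposed. In particular, $\Phi$ may depend on the data and may depend on $\mu$ in any way. The choice $\Phi=z+\mu\nabla f(x)$ reproduces the Newton iterates of (3). The class also contains (4) and the equation $XZ+ZX=2\mu I$ of semidefinite programming.

For $t\in R^n$, let $p_\mu(t)$ be the minimizer of $\frac12\|x-t\|^2+\mu f(x)$. Equivalently, $p_\mu(t)$ is the unique solution of $x+\mu\nabla f(x)=t$. Writing $H=\nabla^2f$, we have

$$p_\mu'(t)=\big(I+\mu H(p_\mu(t))\big)^{-1},\qquad \|p_\mu'(t)\|\le1.$$

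The *proximal system* is

$$A^Ty+z=c,\quad Ax=b,\quad x-p_\mu(x-z)=0. \tag{6}$$

Its last equation is defined for all $(x,z)$ and holds exactly on $M_\mu$. The map $p_\mu$ does not involve $A$, $b$, or $c$, and it splits over products of cones. In linear programming, $p_\mu(t)_i=\frac12\big(t_i+\sqrt{t_i^2+4\mu}\big)$.

### Central Path

The following assumption is in force for every problem in the paper.

**Interior Assumption.** The matrix $A$ has full row rank, and the linear equations in (2) have a solution with $x^\circ\in\operatorname{int}K$ and $z^\circ\in\operatorname{int}K^*$.

For each $\mu>0$, exactly one point $v_\mu=(x_\mu,z_\mu)$ of $M_\mu$ then satisfies the linear equations. We set $t_\mu=x_\mu-z_\mu$.

Any two solutions of the linear equations satisfy

$$(x-x')^T(z-z')=0. \tag{7}$$

Taking $(x',z')=(x^\circ,z^\circ)$ shows that the set $\mathcal F$ of feasible pairs with $x^Tz\le\nu$ is compact. Since $x_\mu^Tz_\mu=\nu\mu$, the central path lies in $\mathcal F$ for $\mu\le1$, and its accumulation points as $\mu\to0$ solve (2). By (7), every solution $(x^*,z^*)$ of (2) satisfies

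$$z_\mu^Tx^*+x_\mu^Tz^*=\nu\mu. \tag{8}$$

### Preliminaries

Newton's method always means the method with unit steps. On (5), the next iterate does not depend on the current $y$, and the new $y$ is determined by the new $z$. We therefore suppress $y$ and write $v=(x,z)$ and $t=x-z$.

Unmarked norms are Euclidean. We also use $\|h\|_x=(h^TH(x)h)^{1/2}$ and its dual norm $\|\cdot\|_x^*$. The following properties hold for $x\in\operatorname{int}K$; see Nesterov and Nemirovskii [12, Chapter 2].

- **(B1)** $H(x)$ is positive definite, $H(x)x=-\nabla f(x)\in\operatorname{int}K^*$, and $\|x\|_x^2=\nu$.
- **(B2)** If $\rho=\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and $(1-\rho)^2H(x)\preceq H(x+h)\preceq(1-\rho)^{-2}H(x)$. By integration,
$$\|\nabla f(x+h)-\nabla f(x)-H(x)h\|_x^*\le\rho^2/(1-\rho).$$
- **(B3)** $\|h\|_x\le-\nabla f(x)^Th$ for all $h\in K$.

Property (B3) has two immediate consequences:

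$$u\pm h\in K\ \Longrightarrow\ \|h\|_x\le-\nabla f(x)^Tu, \tag{9}$$

$$\|\zeta\|_x^*<\mu\ \Longrightarrow\ -\mu\nabla f(x)+\zeta\in\operatorname{int}K^*. \tag{10}$$

Every $t$ has a unique Moreau decomposition $t=\bar x-\bar z$ with $\bar x\in K$, $\bar z\in K^*$, and $\bar x^T\bar z=0$. Here $\bar x$ is the projection of $t$ onto $K$, which we denote by $p_0(t)$. If $(x,z)\in M_\mu$ and $x-z=t$, then $\|x-\bar x\|^2=(x-\bar x)^T(z-\bar z)\le\nu\mu$. Hence

$$\|p_\mu(t)-p_0(t)\|\le\sqrt{\nu\mu}. \tag{11}$$

## 3 Sphere of Convergence: Analysis

We first describe the Newton step geometrically. We then bound the radius from below for system (6) and from above for all systems (5).

### 3.1 Preliminaries

**Definition.** A positive function $r$ on $(0,1]$ is a *stable radius* for a system on a given problem if there is a bounded set with the following property. For every $\mu\in(0,1]$ and every $v^0$ with $\|v^0-v_\mu\|<r(\mu)$, the Newton iterates are well defined, belong to this set, and converge to $v_\mu$.

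A stable radius is a lower bound for the radius of the sphere of convergence defined in [15]. The boundedness requirement excludes convergence that occurs only after arbitrarily long excursions.

Given $(\hat x,\hat z)\in M_\mu$, we define the *tangent step* from this point as the solution $(x^+,z^+)$ of

$$A^Ty^++z^+=c,\quad Ax^+=b,\quad z^+-\hat z=-\mu H(\hat x)(x^+-\hat x). \tag{12}$$

It exists and is unique because $H(\hat x)$ is positive definite and $A$ has full row rank. By (B1),

$$(x^+)^Tz^+=\nu\mu-\mu\|x^+-\hat x\|_{\hat x}^2\le\nu\mu. \tag{13}$$

**Lemma 3.1.1** *(a) At a point of $M_\mu$, the Newton step of any equivalent system is either undefined or equal to the tangent step.*

*(b) The Newton step of system (6) is defined at every $(x,z)$. It is the tangent step from $\hat x=p_\mu(t)$, $\hat z=\hat x-t$, where $t=x-z$.*

*Proof.* (a) If the Jacobian of (5) is nonsingular, then $\Phi'$ has rank $n$. Its kernel contains the tangent space of $M_\mu$, so the two coincide. Since $\Phi=0$ at the point, the Newton equations are (12).

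(b) The linearization of the last equation of (6) is

$$x^+=p_\mu(t)+p_\mu'(t)(t^+-t). \tag{14}$$

Multiply by $I+\mu H(\hat x)$ and substitute $t^+-t=(x^+-\hat x)-(z^+-\hat z)$. The result is the last equation of (12). □

We also need a classical description of polyhedral cones (see Duffin, Jeroslow, and Karlovitz [7]). We include a proof.

**Lemma 3.1.2** *If $C$ is a closed convex cone and $C+Rx$ is closed for every $x\in C$, then $C$ is polyhedral.*

*Proof.* We use induction on the dimension. If $C$ contains a line, we pass to the quotient by that line.

Suppose $C$ is pointed, and let $0\ne x\in C$. The cone $T=C+Rx$ inherits the hypothesis, because $T+Ru=C+R(x+u)$ for $u\in C$. It contains a line, so it is polyhedral. Its finitely many generators are feasible directions of $C$ at $x$, so $C$ and $T$ agree near $x$.

A compact base of $C$ therefore has finitely many extreme points near each of its points. By compactness, it is a polytope. □

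### 3.2 Sphere of Convergence for System (6)

The region of convergence is governed by the matrix

$$S_\mu=H(x_\mu)^{-1/2}+\mu H(x_\mu)^{1/2}.$$

Let $s(\mu)$ be its smallest eigenvalue. The arithmetic-geometric mean inequality gives $s(\mu)\ge2\sqrt\mu$. In linear programming, $S_\mu=X_\mu+Z_\mu$.

The norm $\|S_\mu\|$ is bounded for $\mu\le1$. Indeed, for a unit vector $u$, (B2) and (10) give

$$x_\mu\pm H(x_\mu)^{-1/2}u\in K,\qquad z_\mu\pm\mu H(x_\mu)^{1/2}u\in K^*.$$

Both cones are pointed and $v_\mu$ is bounded, so both terms of $S_\mu$ are bounded.

**Lemma 3.2.1** *Let $\omega=\|S_\mu^{-1}(t-t_\mu)\|\le1/8$. Then the next Newton iterate for system (6) is strictly feasible, and*

$$\|S_\mu^{-1}(t^+-t_\mu)\|\le E\le4\omega^2,$$

*where $E^2=\|x^+-x_\mu\|_{x_\mu}^2+\big(\|z^+-z_\mu\|_{x_\mu}^*/\mu\big)^2$.*

*Proof.* Write $H=H(x_\mu)$ and $D=(I+\mu H)^{-1}$. Then $0\preceq D\preceq I$ and

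$$S_\mu^{-1}=DH^{1/2}=(I-D)H^{-1/2}/\mu. \tag{15}$$

First we bound $\rho=\|\hat x-x_\mu\|_{x_\mu}$, where $\hat x=p_\mu(t)$. Let $R_1=\nabla f(\hat x)-\nabla f(x_\mu)-H(\hat x-x_\mu)$. Subtracting $x_\mu+\mu\nabla f(x_\mu)=t_\mu$ from $\hat x+\mu\nabla f(\hat x)=t$ gives

$$H^{1/2}(\hat x-x_\mu)=S_\mu^{-1}(t-t_\mu)-(I-D)H^{-1/2}R_1.$$

By (B2), $\rho\le\omega+\rho^2/(1-\rho)$ whenever $\rho<1$. This excludes $\rho=1/6$, since $1/6-1/30>1/8$. The same argument applies at each point of the segment from $t_\mu$ to $t$, along which $\rho$ varies continuously from zero. Therefore

$$\rho<1/6\quad\text{and}\quad\rho\le\tfrac54\omega. \tag{16}$$

Next we examine the tangent step. Let $\xi=x^+-x_\mu$ and $\zeta=(z^+-z_\mu)/\mu$. From (12),

$$\zeta+H(\hat x)\xi=R_2,\qquad R_2=\nabla f(x_\mu)-\nabla f(\hat x)-H(\hat x)(x_\mu-\hat x).$$

By (7), $\xi^T\zeta=0$, so

$$\|\xi\|_{\hat x}^2+(\|\zeta\|_{\hat x}^*)^2=(\|R_2\|_{\hat x}^*)^2.$$

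Since $\|x_\mu-\hat x\|_{\hat x}\le\rho/(1-\rho)$, property (B2) gives

$$\|R_2\|^*_{\hat x}\le\frac{\rho^2}{(1-\rho)(1-2\rho)}.$$

Changing the base point of both norms to $x_\mu$ costs a factor $1/(1-\rho)$. With (16), we obtain

$$E\le\frac{\rho^2}{(1-\rho)^2(1-2\rho)}\le\frac{54}{25}\cdot\frac{25}{16}\,\omega^2\le4\omega^2.$$

In particular $E<1$, so the iterate is strictly feasible by (B2) and (10).

Finally, (15) gives

$$S_\mu^{-1}(t^+-t_\mu)=DH^{1/2}\xi-(I-D)H^{-1/2}\zeta.$$

This vector has norm at most $E$, because $D^2+(I-D)^2\preceq I$. □

**Theorem 3.2.2** *For every $\mu>0$, Newton's method on system (6) converges to $v_\mu$ from every $v^0$ with $\|v^0-v_\mu\|\le s(\mu)/12$. The error $\|S_\mu^{-1}(t^k-t_\mu)\|$ decreases quadratically, and all iterates after $v^0$ are strictly feasible. In particular, $\sqrt\mu/6$ is a stable radius.*

*Proof.* We have $\|t^0-t_\mu\|\le\sqrt2\|v^0-v_\mu\|$, so $\omega\le\sqrt2/12<1/8$. Lemma 3.2.1 applies at every step and gives convergence. For $\mu\le1$, the iterates after $v^0$ lie in $\mathcal F$ by (13). □

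For comparison, suppose (2) has a solution with $z^*\ne0$. By (8), $x_\mu$ lies within $\nu\mu/\|z^*\|$ of the boundary of $K$, where (3) is undefined. The radius for system (3) is then $O(\mu)$. Lower bounds for that system are given in [15] and by S. Wright [18]. Self-concordance has also been used by Dai, Diao, Liu, and Zhang [4], to bound the iteration count of a smoothing method on symmetric cones.

We now give two cases in which the radius does not shrink at all.

**Theorem 3.2.3** *If $K$ is polyhedral, then $\inf_{\mu>0}s(\mu)>0$, and system (6) has a constant stable radius. In linear programming with the logarithmic barrier, one such radius is*

$$\frac{\min_i(x_i^*+z_i^*)}{12n},$$

*where $(x^*,z^*)$ is any strictly complementary solution.*

*Proof.* Write $K=\{x:g_j^Tx\ge0\text{ for all }j\}$ with finitely many $g_j$. By the Goldman–Tucker theorem [8], there is a solution with $z^*=\sum_{j\in J}\lambda_jg_j$, where $J=\{j:g_j^Tx^*=0\}$ and every $\lambda_j>0$. Let $W$ be the span of $\{g_j:j\in J\}$, and let $V=W^\perp$. There is $\epsilon>0$ such that

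$$x^*\pm h\in K\quad(h\in V,\ \|h\|\le\epsilon),\qquad z^*\pm g\in K^*\quad(g\in W,\ \|g\|\le\epsilon).$$

For such $h$, (9) and (8) give $\|h\|_{x_\mu}\le z_\mu^Tx^*/\mu\le\nu$.

For such $g$ and any $u$ with $\|u\|_{x_\mu}\le1$, we have

$$0\le(z^*+g)^T(x_\mu-u)+(z^*-g)^T(x_\mu+u)=2x_\mu^Tz^*-2g^Tu.$$

Hence $\|g\|^*_{x_\mu}\le\nu\mu$ by (8).

By the Courant–Fischer theorem, the $\dim V$ smallest eigenvalues of $H(x_\mu)$ are at most $(\nu/\epsilon)^2$. Likewise, the $\dim W$ largest are at least $(\epsilon/(\nu\mu))^2$. These account for all $n$ eigenvalues, so $s(\mu)\ge\epsilon/\nu$. In linear programming we may take $\epsilon=\min_i(x_i^*+z_i^*)$. Theorem 3.2.2 completes the proof. □

System (4) has no such property on a degenerate linear program. Let $\mathcal B$ and $\mathcal N$ be the supports of a strictly complementary pair $x^*,z^*$. If $A_{\mathcal B}$ has dependent columns, the Jacobian of (4) is singular wherever $z_{\mathcal B}=0$. If it has dependent rows, the Jacobian is singular wherever $x_{\mathcal N}=0$. By (8), both sets lie within $O(\mu)$ of $v_\mu$.

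Fast convergence of a smoothing method without a nonsingularity assumption was obtained by Huang, Qi, and Sun [9] for monotone linear complementarity problems. Their algorithm adjusts its smoothing parameter as it proceeds. Theorem 3.2.3 concerns unmodified Newton steps at an arbitrary fixed $\mu$.

For the second case, we call $f$ *definable* if it is definable in an o-minimal expansion of the real field. By Wilkie's theorem [17], this includes the usual barriers of the second-order, semidefinite, exponential, power, and hyperbolicity cones. We use three facts about definable sets [5, Chapter 4]:

- The frontier $\operatorname{cl}\Gamma\setminus\Gamma$ of a nonempty set $\Gamma$ has smaller dimension than $\Gamma$.
- A family of $k$-dimensional fibers over an $l$-dimensional base has dimension $k+l$.
- A subset of $R^n$ of dimension less than $n$ has measure zero.

**Theorem 3.2.4** *Let $f$ be definable and fix $A$. For almost every $(b,c)$ satisfying the Interior Assumption, system (6) has a constant stable radius.*

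*Proof.* The map $(t,\mu)\mapsto p'_\mu(t)$ is bounded, continuous, and definable on $R^n\times(0,\infty)$. Let $\Lambda(t)$ be its set of cluster values at $(t,0)$. This set is a nested intersection of nonempty compact connected sets, so it is nonempty and connected.

The graph of the map has dimension $n+1$, so its frontier has dimension at most $n$. Consequently $\Lambda(t)$ is a single matrix for all $t$ outside a closed set $\Sigma$ of dimension less than $n$. Off $\Sigma$, the derivative $p_\mu'(t)$ extends continuously to $\mu=0$. By (11), the extension is $p_0'(t)$.

Let the columns of $Q$ be a basis of the null space of $A$, and define

$$G(t,\mu)=\big(Ap_\mu(t),\ Q^T(p_\mu(t)-t)\big)\in R^n.$$

Consider the equation $G(t,\mu)=(b,Q^Tc)$. For $\mu>0$ its solution is $t_\mu$, and by (14) its Newton iterates are the iterates $t^k$ of system (6). For $\mu=0$ its solutions are the vectors $x^*-z^*$ obtained from (2), and they form a convex set.

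The Lipschitz map $G(\cdot,0)$ sends $\Sigma$ to a null set. Off $\Sigma$ it is $C^1$, so its critical values form a null set by Sard's theorem. For almost every $(b,c)$, every solution therefore lies outside $\Sigma$ and has a nonsingular Jacobian. By convexity there is only one solution $t^*$, and so $t_\mu\to t^*$.

The Jacobian $G_t$ is continuous at $(t^*,0)$. Hence there are $r_0,\mu_0>0$ such that

$$\|I-G_t(t,\mu)^{-1}G_t(t',\mu)\|\le\tfrac12$$

whenever $\mu\le\mu_0$ and $t,t'$ are within $r_0$ of $t_\mu$. Integrating along the segment from $t_\mu$ to $t$ yields

$$\|t^+-t_\mu\|\le\tfrac12\|t-t_\mu\|\qquad(\|t-t_\mu\|\le r_0,\ \mu\le\mu_0). \tag{17}$$

By (14), $\|v^+-v_\mu\|$ is then at most an absolute constant times $\|t-t_\mu\|$. For $\mu>\mu_0$ we use Theorem 3.2.2. Thus $\min\{r_0/\sqrt2,\sqrt{\mu_0}/6\}$ is a stable radius. □

Chua and Hien [2] used definability of the barrier to prove superlinear convergence of a smoothing continuation algorithm. The use of Sard's theorem in the variable $x-z$ follows the approach to generic regularity of Drusvyatskiy, Ioffe, and Lewis [6].

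### 3.3 Sphere of Convergence for System (5)

By Lemma 3.1.1(a), all equivalent systems take the same step from a point of $M_\mu$. To bound every stable radius, it is therefore enough to find points of $M_\mu$ near $v_\mu$ whose tangent steps are long. Each additional nonnegative variable below carries the logarithmic barrier.

**Theorem 3.3.1** *If $K$ is not polyhedral, there is a problem over $K\times R^2_+$, satisfying the Interior Assumption, on which every stable radius of every equivalent system tends to zero as $\mu\to0$.*

*Proof.* By Lemma 3.1.2, there are $x^*\in K$ and $d\in\operatorname{cl}(K+Rx^*)\setminus(K+Rx^*)$. Thus $x^*+\sigma d\notin K$ for all $\sigma>0$, while

$$z\in K^*,\quad z^Tx^*=0\quad\Longrightarrow\quad z^Td\ge0. \tag{18}$$

Fix $a\in\operatorname{int}K$, and consider

$$\text{minimize }\tau\quad\text{subject to}\quad x=x^*+\sigma d+\tau a,\quad x\in K,\quad\sigma,\tau\ge0.$$

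The dual equations for the multipliers $(z,\lambda,\kappa)$ of $(x,\sigma,\tau)$ are

$$\lambda=-z^Td,\qquad\kappa=1-z^Ta.$$

The primal is strictly feasible for large $\tau$. Since $d\notin K$, some $z\in\operatorname{int}K^*$ has $z^Td<0$, and a small multiple of it is strictly dual feasible.

The only primal solution is $(x^*,0,0)$. By complementarity and (18), every dual solution has $d^Tz^*=0$ and $\lambda^*=0$.

Take any sequence $\mu\to0$. After passing to a subsequence, the central points converge to a solution with dual part $(z^*,0,\kappa^*)$. Fix $\epsilon>0$, and form the Moreau decomposition

$$x^*-z^*+\epsilon d=\bar x-\bar z.$$

We claim that

$$\bar z^Tx^*>0. \tag{19}$$

Otherwise $\bar z^Td\ge0$ by (18), and

$$\|\bar z-z^*\|^2=(\bar x-x^*)^T(\bar z-z^*)-\epsilon d^T\bar z=-\bar x^Tz^*-\epsilon d^T\bar z\le0.$$

This would give $\bar z=z^*$ and $x^*+\epsilon d=\bar x\in K$, a contradiction.

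Now start from the point of $M_\mu$ whose coordinate $t$ equals $t_\mu+\epsilon(d,-1,-1)$. Because the gradient of the barrier is monotone, the primal and dual differences of two points of $M_\mu$ have a nonpositive inner product. The start is therefore within $\epsilon(\|d\|^2+2)^{1/2}$ of $v_\mu$. By (11), its dual part converges to $(\bar z,\epsilon,\kappa^*+\epsilon)$.

For the tangent step, (B1) and the Cauchy–Schwarz inequality give

$$|\hat z^Tx^+|\le\nu\mu+\mu\sqrt\nu\,\|x^+-\hat x\|_{\hat x}=\nu\mu+\sqrt{\nu\mu\,\big|(x^+-\hat x)^T(z^+-\hat z)\big|}.$$

The same estimate holds in each scalar block, with $1$ in place of $\nu$.

Suppose the tangent steps were bounded along a further subsequence. Then their primal parts would have an accumulation point $(x',\sigma',\tau')$ with

$$\bar z^Tx'=0,\qquad\epsilon\sigma'=0,\qquad(\kappa^*+\epsilon)\tau'=0.$$

The linear constraint would force $x'=x^*$, contrary to (19). The tangent steps therefore tend to infinity.

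It follows that a stable radius is eventually at most $\epsilon(\|d\|^2+2)^{1/2}$ along the subsequence. Since the original sequence and $\epsilon$ were arbitrary, the radius tends to zero. □

When the boundary is curved, the upper bound has the order of the lower bound in Theorem 3.2.2.

**Theorem 3.3.2** *Suppose the boundary of $K$ is a $C^2$ hypersurface near a point $x^*$, with nonzero second fundamental form at $x^*$. Let $a\in\operatorname{int}K$. On the problem*

$$\text{minimize }\tau\quad\text{subject to}\quad x=x^*+\tau a,\quad x\in K,\quad\tau\ge0,$$

*every stable radius of every equivalent system is $O(\sqrt\mu)$ as $\mu\to0$.*

*Proof.* The dual equation for the multipliers $(z,\kappa)$ is $z^Ta+\kappa=1$, and the Interior Assumption holds. All constants below are independent of $\mu$ and of the small parameter $\delta$.

If $\bar x$ is a boundary point and $x=\bar x+\eta a$ with $\eta>0$, then (B2), (B3), and (B1) give, in turn,

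$$1/\eta\le\|a\|_x\le-\nabla f(x)^Ta\le\nu/\eta. \tag{20}$$

Put $\theta=z_\mu^Ta$. From (20) and $\theta+\mu/\tau_\mu=1$, we obtain

$$\tfrac12\le\theta<1,\qquad2\mu\le\tau_\mu\le(\nu+1)\mu.$$

First we construct the starting point. Let $T$ be the tangent hyperplane at $x^*$. We can write

$$K=\{x^*+u+\tau a:u\in T,\ \tau\ge\gamma(u)\},$$

where $\gamma$ is convex and $C^2$ near zero, with $\gamma(0)=0$ and $\gamma'(0)=0$. Choose $d\in T$ with $\gamma''(0)[d,d]=2$, and set $g(\delta)=\gamma(\delta d)$. Then $\delta g'(\delta)-g(\delta)\ge\delta^2/2$ for small $\delta$. Define

$$\hat x=x^*+\delta d+(g(\delta)+\eta)a,\qquad\hat z=-\mu\nabla f(\hat x),$$

where $\eta$ is chosen so that $\hat z^Ta=\theta$. By (20) and continuity, such an $\eta$ exists and satisfies $\mu\le\eta\le2\nu\mu$. We keep $\tau$ and $\kappa$ at their central values. The resulting point lies on $M_\mu$ and satisfies the dual equation.

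Next we bound its distance from $v_\mu$. For $u\in T$, put $\bar u=u+\gamma'(\delta d)[u]\,a$. By Taylor's theorem and $\eta\ge\mu$, we have $\hat x\pm\bar u\in K$ when $\|u\|$ is a sufficiently small multiple of $\sqrt\mu$. Hence (9) and (B1) give

$$\|\bar u\|_{\hat x}=O(\|u\|/\sqrt\mu),\qquad|\hat z^T\bar u|\le\mu\sqrt\nu\,\|\bar u\|_{\hat x}=O(\sqrt\mu\,\|u\|). \tag{21}$$

It follows that $|\hat z^Tu|=O(\delta+\sqrt\mu)\|u\|$ for $u\in T$. The case $\delta=0$, $\eta=\tau_\mu$ gives the same bound for $z_\mu$. Also $(\hat z-z_\mu)^Ta=0$ and $\|\hat x-x_\mu\|=O(\delta+\mu)$. The start is therefore within $O(\delta+\sqrt\mu)$ of $v_\mu$.

Now we compute the tangent step. The primal equation gives

$$\Delta x=-\delta\bar d+(\Delta\tau+\psi)a,\qquad\psi=\delta g'(\delta)-g(\delta)+\tau_\mu-\eta\ \ge\ \delta^2/2-2\nu\mu.$$

The dual equation gives $a^TH(\hat x)\Delta x+\Delta\tau/\tau_\mu^2=0$. Let $\chi=\|a\|_{\hat x}^2$, so that $\chi\ge(2\nu\mu)^{-2}$ by (20). Solving for $\Delta\tau$, we find

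$$-\Delta\tau=\frac{\chi}{\chi+\tau_\mu^{-2}}\left(\psi-\frac{\delta\,a^TH(\hat x)\bar d}{\chi}\right).$$

The first factor is at least $1/(1+\nu^2)$. By (21), the last term in the parentheses has absolute value at most $\delta\|\bar d\|_{\hat x}/\sqrt\chi=O(\delta\sqrt\mu)$.

Take $\delta=\beta\sqrt\mu$ with $\beta$ a large constant. For all sufficiently small $\mu$, the expression in parentheses is at least $\delta^2/4$, and

$$\Delta\kappa=-\frac{\mu\,\Delta\tau}{\tau_\mu^2}\ge\frac{\beta^2}{4(1+\nu^2)(\nu+1)^2}.$$

Given the bounded set in the definition of a stable radius, we fix $\beta$ so large that this iterate lies outside it. The start is within $O((\beta+1)\sqrt\mu)$ of $v_\mu$, which proves the result. □

In both proofs, an iterate that lay in the primal and dual cones would belong to $\mathcal F$ by (13). The long steps therefore leave the cones. For systems defined only at interior primal-dual pairs, the two upper bounds consequently hold without the boundedness requirement.

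**Theorem 3.3.3** *For problems satisfying the Interior Assumption, the following statements are equivalent.*

1. *The cone $K$ is polyhedral.*
2. *System (6) has a constant stable radius on every problem over $K\times R^l_+$, for every $l\ge0$.*
3. *On every problem over $K\times R^2_+$, some equivalent system has a constant stable radius.*

*If $K$ is semialgebraic and not polyhedral, then $\sqrt\mu$ is the best order of a stable radius that can be guaranteed for problems over $K\times R_+$.*

*Proof.* The equivalence follows from Theorems 3.2.3 and 3.3.1.

A semialgebraic boundary has a dense subset consisting of finitely many connected, relatively open $C^2$ hypersurfaces. If all of them were flat, finitely many supporting hyperplanes would cover the boundary, and $K$ would be polyhedral. Hence Theorem 3.3.2 applies, and Theorem 3.2.2 gives the matching lower bound. □

## 4 Path-Following Algorithm

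A larger sphere allows $\mu$ to be reduced more quickly. The following local method uses no damping and no predictor step.

**Algorithm PNF** *Given $v^0$, positive parameters $\mu_0,\mu_1,\dots$, and an integer $j\ge1$.*

For $k=0,1,\dots$

- *Starting from $v^k$, take $j$ Newton steps on system (6) with $\mu=\mu_k$.*
- *Call the result $v^{k+1}$.*

End

**Theorem 4.1** *Suppose $v_\mu\to v^*$ as $\mu\to0$.*

*(a) Let $K$ be polyhedral, or let $f$ be definable and $(b,c)$ lie outside the null set in the proof of Theorem 3.2.4. There are $r,\bar\mu>0$ such that Algorithm PNF with $j=1$ converges to $v^*$ from every $v^0$ within $r$ of $v^*$, for every sequence $\mu_k\to0$ in $(0,\bar\mu]$.*

*(b) Let $K$ be arbitrary, let $\|v_\mu-v^*\|=O(\mu^\alpha)$ with $\alpha>1/2$, and let $1<q<2\alpha$. There are $j$ and $\bar\mu\in(0,1)$ such that Algorithm PNF with $\mu_{k+1}=\mu_k^q$ converges to $v^*$ whenever $\mu_0\le\bar\mu$ and $\|v^0-v^*\|\le\mu_0^{\alpha/q}$.*

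*In (b), and in the polyhedral case of (a), each $v^{k+1}$ is strictly feasible with duality gap at most $\nu\mu_k$.*

*Proof.* (a) In the polyhedral case, $S_\mu$ and $S_\mu^{-1}$ are bounded for $\mu\le1$. For small $r_0$, Lemma 3.2.1 therefore applies and gives (17). Thus (17) holds in both cases for small $\mu$.

Choose $\bar\mu$ so that, in addition, $\|t_\mu-t^*\|\le r_0/6$ for $\mu\le\bar\mu$. If $\|t^k-t^*\|\le r_0/2$, then

$$\|t^{k+1}-t^*\|\le\tfrac12\|t^k-t^*\|+\tfrac32\|t_{\mu_k}-t^*\|\le r_0/2.$$

Hence $t^k\to t^*$, and $v^k\to v^*$ by (11) and (14).

(b) Choose $C\ge1$ with $\|t_\mu-t^*\|\le C\mu^\alpha$ for $\mu\le1$. Put $\beta=\alpha/q-1/2>0$, and take $j$ with $2^j\beta>\alpha$.

Suppose that $\|t^k-t^*\|\le2C\mu_k^{\alpha/q}$, which holds for $k=0$. Since $s(\mu_k)\ge2\sqrt{\mu_k}$, the quantity $\omega$ of Lemma 3.2.1 is at most $2C\mu_k^\beta$. For small $\bar\mu$ the lemma applies, and

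$$\|t^{k+1}-t_{\mu_k}\|\le\tfrac14\|S_{\mu_k}\|(8C\mu_k^\beta)^{2^j}\le C\mu_k^\alpha.$$

Thus $\|t^{k+1}-t^*\|\le2C\mu_{k+1}^{\alpha/q}$, which completes the induction. The intermediate values of $t$ also tend to $t^*$, so $v^k\to v^*$ as before.

The last assertion follows from Lemma 3.2.1 and (13). □

For linear programming, part (a) is related to Ye's finite termination procedure [19], but here no partition of the variables is guessed. The hypothesis of (b) holds with $\alpha=1$ for semidefinite programs with the standard barrier and a strictly complementary solution. This was shown by Luo, Sturm, and Zhang [11], who also obtained superlinear convergence in that case. For general cones, Nesterov and Tunçel [13] obtained superlinear convergence under different assumptions, which include negative curvature of the barrier and a sharp solution.

## 5 Conclusion

We examined how much can be gained by rewriting the centrality equation before applying Newton's method. For strictly feasible linear programs, the collapse observed in [15] on degenerate problems is caused by the formulation: the proximal system has a sphere of convergence whose radius is bounded away from zero.

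Once linear inequalities may be added and the iterates are required to remain bounded, this property characterizes polyhedral cones. For every other semialgebraic cone, the best worst-case order is $\sqrt\mu$, and the proximal system attains it with an absolute constant.

Our upper bounds do not determine whether some system can recover from an arbitrarily long first step and converge afterward. That question remains open.
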